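\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\code}{\operatorname{code}}
\newcommand{\rt}{\mathrm{root}}

\title{A Short Proof of the Depth Law for Recursive Binding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A recursive role-binding code stores a $b$-ary tree of depth $D$ in one unit vector of
$\R^N$. Lo's depth law says that exchanging two leaves moves this vector by cosine
distance $2b^{-D}$, and replacing one leaf moves it by $b^{-D}$. The original
finite-dimension argument propagates fourth moments up the tree and leaves a
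concentration estimate unproved. We give a complete proof from two elementary lemmas.
\emph{Linearization}: when crosstalk is small, the change at the root is close to
$b^{-D/2}$ times the sum of the changes at the leaves. \emph{Crosstalk}: with a floor
under each normalizing denominator, all codes are sub-Gaussian by a one-line induction,
and this in turn shows that the floor is unlikely to be used. The shorter proof gives a
stronger theorem. The relative error is $O(D\sqrt{bL/N})$ once $N\gtrsim bD^2L$, where
$L$ is logarithmic in the number of leaves and the inverse failure probability, and
roles may be shared between levels provided the swap is not aliased.
\end{abstract}

\section{Introduction}

A \emph{recursive role-binding code} turns a labelled tree into a vector. Each node
multiplies the vectors of its children by sign patterns that mark their positions, adds
the results, and rescales to unit length. The construction comes from vector-symbolic
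computing \cite{plate,kanerva}. Lo \cite{lo} uses it to model an encoder that must fit a
nested description into one embedding, and asks at what depth an exchange of two leaves
becomes too faint to detect.

The answer, and the leading result of that paper, is the \emph{depth law}
\cite[Theorems~3.2 and~3.3]{lo}. It has an exact form, in which the summands at each
node are assumed orthogonal, and a finite-dimension form for random vectors. All the
difficulty is in the second. The signal is exponentially small in the depth, so errors
must be bounded relative to it. Normalization also makes the coordinates of a code
dependent, so the usual bounds for random sign vectors do not apply directly above the
leaves.

Lo handles the first problem with a Taylor expansion of the cosine that produces four
error terms per level. For the second, Lo applies Hoeffding's inequality to the roles.
This needs $\ell_4$ bounds on the codes and on their normalized differences, and the
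high-probability form of those bounds is left open \cite[Lemma~L.7]{lo}. We replace both
parts.

\begin{itemize}
\item \textbf{Difference vectors in place of cosines} (Lemma~\ref{lem:linear}). The
difference between the original and edited codes obeys an almost linear recursion with
one error term. Replacements and all swaps are covered by the same calculation.
\item \textbf{A floor in place of fourth moments} (Lemma~\ref{lem:floor}). We use the
randomness of the leaves and bound each denominator from below. The dependence caused by
normalization is then removed by the monotonicity of $\cosh$ on $[0,\infty)$.
\item \textbf{The full law, with no open step} (Theorem~\ref{thm:finite}). The two
lemmas and a union bound give Lo's statement, with a weaker hypothesis on the dimension
and a better error rate.
\end{itemize}

The statements are in \S\ref{sec:depth}. Appendix~\ref{app:proofs} proves the two
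lemmas and the finite-dimension theorem, with Markov's inequality as its only tail
bound. No result of \cite{lo} is assumed.

\section{Setup}\label{sec:setup}

Fix a full $b$-ary tree of depth $D$, with $b\ge2$ and $D\ge1$. Leaves are at level $0$
and the root is at level $D$. We write $\odot$ for the coordinatewise product, and
$x=y\pm e$ for $|x-y|\le e$.

Each leaf $p$ has a \emph{filler} $x_p$, and there is one spare filler $x_*$. These
$Q=b^D+1$ vectors are independent and uniform on $\{\pm N^{-1/2}\}^N$. The edge from a
level-$\ell$ node to its $j$th child has a \emph{role} $r_{\ell,j}$, uniform on
$\{\pm1\}^N$. The roles are independent of the fillers. In the \emph{fresh} scheme the
$r_{\ell,j}$ are mutually independent. In the \emph{shared} scheme $r_{\ell,j}=r_j$,
with $r_1,\dots,r_b$ independent. The code of a leaf is its filler, and the code of a
level-$\ell$ node with children $v_1,\dots,v_b$ is
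$\sum_j r_{\ell,j}\odot\code(v_j)$ scaled to unit length.

Let $\rho_v$ be the product of the roles on the path from $v$ to the root, and put
$z_v:=\rho_v\odot\code(v)$. Multiplication by a sign vector is an isometry, so the roles
drop out of the recursion:
\begin{equation}\label{eq:rec}
z_p=\rho_p\odot x_p\ \text{ at a leaf},\qquad
z_v=\frac{P_v}{\norm{P_v}}\ \text{ otherwise},\qquad
P_v:=\sum_{i\text{ child of }v}z_i .
\end{equation}
The code of the whole tree is $z_{\rt}$. For a node $i$ with parent $v$, write
$w_i:=P_v-z_i$ for the sum over its siblings.

A \emph{replacement} puts $x_*$ at one leaf $p$. A \emph{swap} exchanges the fillers of
any two leaves $p,q$; this includes the sibling and far swaps of \cite{lo}. Let $E$ be
the set of edited leaves, so $|E|$ is $1$ or $2$. Primes denote the edited tree, and
$\delta_v:=z_v-z'_v$. The \emph{margin} of the edit is
\[
m\;:=\;1-\ip{z_{\rt}}{z'_{\rt}}\;=\;\tfrac12\norm{\delta_{\rt}}^2 .
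\]
A swap is \emph{aliased} if every role occurs an even number of times in the product
$\rho_p\odot\rho_q$. For any other swap this product is a uniform sign vector. Fresh
roles have no aliased swaps. Shared roles can have them, and they are the known
exception to the law \cite[Proposition~3.5]{lo}.

\section{The depth law from two lemmas}\label{sec:depth}

The first lemma is deterministic. Say that an edit has \emph{crosstalk at most
$\varepsilon$} if every node $i$ other than the root satisfies
\begin{equation}\label{eq:cross}
|\ip{z_i}{w_i}|,\ |\ip{z'_i}{w'_i}|\;\le\;\varepsilon,
\qquad
|\ip{\delta_i}{w_i}|,\ |\ip{\delta_i}{w'_i}|\;\le\;\varepsilon\norm{\delta_i}.
\end{equation}

\begin{lemma}[Linearization; Appendix~\ref{app:linear}]\label{lem:linear}
If an edit has crosstalk at most $\varepsilon\le\frac12$, then
\[
\Bigl\lVert\, b^{D/2}\delta_{\rt}-\sum_{p\in E}\delta_p\Bigr\rVert
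\;\le\;\bigl((1+3\varepsilon)^D-1\bigr)\sum_{p\in E}\norm{\delta_p}.
\]
\end{lemma}

Since this compares vectors, we never estimate the angle between the two branches of a
swap at the node where they meet. That angle is needed only at the leaves.

The second lemma supplies \eqref{eq:cross}. It concerns the \emph{floored recursion},
in which the normalization in \eqref{eq:rec} is changed to
\begin{equation}\label{eq:floor}
z_v=\frac{P_v}{\max\{\norm{P_v},\,f\}},\qquad f:=\sqrt{b(1-\varepsilon)} .
\end{equation}
The floor is a device of the proof. The theorems are about the original code.

\begin{lemma}[Crosstalk of floored codes; Appendix~\ref{app:floor}]\label{lem:floor}
Let $0<\varepsilon\le1/(2D)$, and run \eqref{eq:floor} from independent leaf vectors
uniform on $\{\pm N^{-1/2}\}^N$. Let $w$ be the sum of $z_v$ over a fixed set of at most
$b$ nodes of one level. For every random vector $a$ independent of $w$,
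\[
\Pr\bigl[\,|\ip{a}{w}|>\varepsilon\norm{a}\,\bigr]\;\le\;2e^{-N\varepsilon^2/(4b)} .
\]
\end{lemma}

The exact form of the law needs neither lemma. Its proof is Lo's computation with the
error terms omitted, and we include it for completeness.

\begin{theorem}[Exact depth law]\label{thm:exact}
Consider any change of the leaves, under either role scheme. Suppose that for all
distinct siblings $i,j$, both $z_i$ and $z'_i$ are orthogonal to both $z_j$ and $z'_j$.
If the deficits $1-\ip{z_v}{z'_v}$ at level $\ell$ sum to $G$, then
$m=G\,b^{-(D-\ell)}$. In particular, if distinct fillers are orthogonal, a swap has
margin $2b^{-D}$ and a replacement has margin $b^{-D}$.
\end{theorem}

\begin{proof}
Orthogonality gives $\norm{P_v}=\norm{P'_v}=\sqrt b$ and
$\ip{z_v}{z'_v}=\frac1b\sum_i\ip{z_i}{z'_i}$. So each level divides the total deficit by
$b$. With orthogonal fillers the total at level $0$ is $|E|$.
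\end{proof}

\begin{theorem}[Finite dimension; Appendix~\ref{app:finite}]\label{thm:finite}
Let $0<\eta<1$ and $L:=\log(bQ/\eta)$, and suppose $N\ge2000\,bD^2L$. Under either role
scheme, with probability at least $1-\eta$, the following holds for all replacements and
all non-aliased swaps at once: the codes are well defined, and
\[
m\;=\;|E|\,b^{-D}\,(1\pm\kappa_N),\qquad \kappa_N=132\,D\sqrt{\frac{bL}{N}} .
\]
\end{theorem}

This contains \cite[Theorem~3.3]{lo}, which assumes fresh roles, $D\ge2$ and
$N\ge Cb^2D^2L$, and asserts relative error at most $C'\sqrt{b^D\log(bQD/\eta)/N}$.
Indeed $D\le\frac32\,2^{(D-1)/2}$ for every integer $D\ge1$, so
$D\sqrt b\le\frac32\,b^{D/2}$, and one may take $C=2000$ and $C'=198$. (The proof uses
only $Q\ge b^D$, so it does not matter whether $Q$ counts the spare filler.)

The depth ceiling \cite[Corollary~3.4]{lo} follows.

\begin{corollary}[Resolvable depth]\label{cor:depth}
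Fix $b$, $\eta$ and $c>0$. For all large $N$ and each $D\le N^{1/4}$, with probability
at least $1-\eta$, every non-aliased swap has margin above $c/\sqrt N$ if
$D<\log_b(\sqrt N/c)$, and below $c/\sqrt N$ if $D>\log_b(3\sqrt N/c)$. The transition
is therefore at $D^*=\log N/(2\log b)+O(1)$.
\end{corollary}

\begin{proof}
Here $L=O(D)$, so $bD^2L/N\to0$ uniformly. For large $N$, Theorem~\ref{thm:finite}
applies with $\kappa_N\le\frac12$ and gives $b^{-D}\le m\le3b^{-D}$.
\end{proof}

\section{Related work}

The depth law is due to Lo \cite{lo}, and we know of no other argument for its
finite-dimension form. We keep three ideas from that paper: path products of roles,
measuring the crosstalk of a difference against its own length, and the cancellation in
$\norm{P_v}^2-\norm{P'_v}^2$. Lo also observes that the missing estimate would give an
error polynomial in the depth, with prefactor $bD$ \cite[Remark~L.9]{lo}. Ours has
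prefactor $\sqrt b\,D$.

Thomas, Dasgupta and Rosing \cite{tdr} bound the inner product of one codeword with a
sum of others when the coordinates are independent and sub-Gaussian.
Lemma~\ref{lem:floor} is a bound of that kind for recursively normalized codes.
Clarkson, Ubaru and Yang \cite{cuy} treat linear vector-symbolic codes as
Johnson--Lindenstrauss maps, and show exponential decay with depth for the different
operation of sign-thresholded bundling.

Our probabilistic tools are standard. The exponential-moment bound is that of Hoeffding
\cite{hoeffding}, and discarding a scalar of size at most $1$ inside $\cosh$ is an
elementary relative of the contraction principle \cite{lt}. The pattern of building a
process that is sub-Gaussian by design, and then using its tails to show that the
exceptional rule is never triggered, appears in the self-balancing walk of Alweiss, Liu
and Sawhney \cite{als} and in kernel thinning \cite{dm}.

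\section{Discussion}

\paragraph{What the proof shows.} The depth law holds without the concentration estimate
left open in \cite{lo}. We bypass that estimate and do not prove it. The law also holds
when the tree has far more leaves than the space has dimensions: for fixed $b$ and
$\eta$, the relative error tends to zero whenever $D=o(N^{1/3})$.

\paragraph{Limitations.} The constants are not optimized, and they are too large to say
anything at $N=512$. As in \cite{lo}, the fillers are independent and the law concerns
this class of codes only. The results of \cite{lo} on the contrastive objective and on
smoothness are separate statements, with proofs of a few lines, and are not treated
here.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Linearization}\label{app:linear}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Fix an internal node $v$ and let $i$ range over its children. Put $s=\norm{P_v}$,
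$s'=\norm{P'_v}$, $\Delta=\sum_i\delta_i$ and $S=\sum_i\norm{\delta_i}$. Since $z_i$ and
$z'_i$ are unit vectors, $\ip{\delta_i}{z_i+z'_i}=0$. Using $P_v=z_i+w_i$ and
\eqref{eq:cross},
\begin{align}
s^2&=\sum_i\ip{z_i}{P_v}=b+\sum_i\ip{z_i}{w_i}=b(1\pm\varepsilon),\label{eq:norm}\\
s^2-s'^2&=\sum_i\ip{\delta_i}{P_v+P'_v}=\sum_i\ip{\delta_i}{w_i+w'_i}
=\pm2\varepsilon S.\notag
\end{align}
The first line holds for $s'$ too. Hence $s,s'\ge1$, so $|s-s'|\le\varepsilon S$. Also
$\sqrt b/s=1\pm\varepsilon$, because $\varepsilon\le\frac12$. Now
$\Delta=sz_v-s'z'_v$ rearranges to
$\sqrt b\,\delta_v=(\sqrt b/s)\bigl(\Delta-(s-s')z'_v\bigr)$, and $\norm\Delta\le S$.
Therefore
\begin{equation}\label{eq:step}
\norm{\sqrt b\,\delta_v-\Delta}\;\le\;\varepsilon S+(1+\varepsilon)\varepsilon S
\;\le\;3\varepsilon S .
\end{equation}
Let $U_\ell=b^{\ell/2}\sum_v\delta_v$ and $A_\ell=b^{\ell/2}\sum_v\norm{\delta_v}$, with
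both sums over level $\ell$. Summing \eqref{eq:step} over a level gives
$\norm{U_{\ell+1}-U_\ell}\le3\varepsilon A_\ell$ and
$A_{\ell+1}\le(1+3\varepsilon)A_\ell$. The geometric series then gives
$\norm{U_D-U_0}\le((1+3\varepsilon)^D-1)A_0$.
\end{proof}

\subsection{Crosstalk of floored codes}\label{app:floor}

\begin{proof}[Proof of Lemma~\ref{lem:floor}]
The vectors $z_v$ of one level are odd functions of disjoint sets of leaves, so they are
independent and symmetrically distributed. For independent symmetric real variables,
$\Ex\cosh\sum_iX_i=\prod_i\Ex\cosh X_i$. We claim that every node $v$ of level $\ell$
satisfies
\[
\Ex\cosh\ip{t}{z_v}\;\le\;\exp\frac{\norm t^2}{2N(1-\varepsilon)^\ell}
\qquad\text{for all }t\in\R^N .
\]
At a leaf the left side is $\prod_n\cosh(t_n/\sqrt N)$, and $\cosh x\le e^{x^2/2}$. At
an internal node the floor gives $|\ip{t}{z_v}|\le|\ip{t/f}{P_v}|$, so by induction
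\[
\Ex\cosh\ip{t}{z_v}\;\le\;\prod_{i\text{ child of }v}\Ex\cosh\ip{t/f}{z_i}
\;\le\;\exp\frac{b\norm t^2}{2Nf^2(1-\varepsilon)^{\ell-1}} .
\]
This is the claim, since $f^2=b(1-\varepsilon)$.

As $(1-\varepsilon)^\ell\ge1-D\varepsilon\ge\frac12$, we get
$\Ex\cosh\ip{t}{w}\le e^{b\norm t^2/N}$. Condition on $a$, which we may assume nonzero,
and take $t=\lambda a/\norm a$ with $\lambda=N\varepsilon/(2b)$. Markov's inequality
bounds the probability in question by
$2e^{-\lambda\varepsilon+b\lambda^2/N}=2e^{-N\varepsilon^2/(4b)}$.
\end{proof}

\subsection{The law in finite dimension}\label{app:finite}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Set $\varepsilon=4\sqrt{bL/N}$. Then $D\varepsilon\le\frac1{11}$, and the bound in
Lemma~\ref{lem:floor} equals $2e^{-4L}$.

\emph{An edit is an independent sign flip.} Let $Z$ be the family of all leaf vectors
$z_p=\rho_p\odot x_p$. Given the roles and $x_*$, its members are independent and
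uniform, so $Z$ is independent of the roles and $x_*$. Fix an edit. It acts by
$z'_p=\tau\odot z_p$ for each $p\in E$, where
\[
\tau=\begin{cases}
N\,x_p\odot x_*=N\,z_p\odot(\rho_p\odot x_*)&\text{for a replacement at }p,\\
N\,x_p\odot x_q=N\,z_p\odot z_q\odot(\rho_p\odot\rho_q)&\text{for a swap of }p,q.
\end{cases}
\]
The factor in parentheses has uniform signs (for a swap, because it is not aliased) and
is independent of $Z$. So $\tau$ is a uniform sign vector independent of $Z$.

\emph{Crosstalk is small.} Run the floored recursion on both trees; its vectors have
norm at most $1$. Given $\tau$, each tree has independent uniform leaves. Moreover
$z_i,z'_i,\delta_i$ depend only on the part of $Z$ in the subtree of $i$, while
$w_i,w'_i$ depend only on the rest. By Lemma~\ref{lem:floor}, each inequality in
\eqref{eq:cross} fails with probability at most $2e^{-4L}$.

Without conditioning on $\tau$, the $2|E|$ vectors $z_p,\ \tau\odot z_p$ ($p\in E$) are
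uniform and pairwise independent. We also require their at most six mutual inner
products to be at most $\varepsilon$ in absolute value. Lemma~\ref{lem:floor}, with $w$
a single leaf, gives the same failure bound for each.

There are at most $2Q-2$ nodes other than the root, hence at most $8Q$ inequalities per
edit, and there are at most $Q^2$ edits. All the inequalities therefore hold except with
probability $16Q^3(\eta/bQ)^4\le\eta$. Assume from now on that they do.

\emph{The floor is never used.} If the children of $v$ carry unit vectors, the
calculation \eqref{eq:norm} gives $\norm{P_v}\ge f$. Then $z_v=P_v/\norm{P_v}$ is again
a unit vector. By induction from the leaves, \eqref{eq:floor} agrees with
\eqref{eq:rec} in both trees. So the true codes are well defined and satisfy
\eqref{eq:cross}.

\emph{The margin.} Let $k=|E|\le2$. The vector $\sum_{p\in E}\delta_p$ is a signed sum
of $2k$ unit vectors whose mutual inner products are at most $\varepsilon$ in absolute
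value, so its norm is $\sqrt{2k}\,(1\pm3\varepsilon)$. Also
$\sum_{p\in E}\norm{\delta_p}\le2k\le2\sqrt{2k}$, and
$(1+3\varepsilon)^D-1\le e^{3D\varepsilon}-1\le4D\varepsilon$.
Lemma~\ref{lem:linear} gives
\[
\sqrt{\frac{b^Dm}{k}}\;=\;\frac{b^{D/2}\norm{\delta_{\rt}}}{\sqrt{2k}}
\;=\;1\pm(3\varepsilon+8D\varepsilon)\;=\;1\pm11D\varepsilon .
\]
Since $11D\varepsilon\le1$, squaring yields $m=k\,b^{-D}(1\pm33D\varepsilon)$, and
$33D\varepsilon=\kappa_N$.
\end{proof}

\end{document}
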